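# Attaining the Accuracy–Group Robustness Frontier with Perturbed Introspection

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on long-tailed data can fail on rare subgroups that nobody has annotated. Liu et al. (2023) asked whether active learning can repair this while the learning algorithm stays fixed, and proposed finding the subgroups with an auxiliary *introspection* head. We determine how many labels this takes.

Let the models have complexity $d_F$, and let the head describe a class of overlapping groups of complexity $d_G$, each of prevalence at least $\gamma$. In the worst case, any allocation fixed in advance needs order $(d_F+d_G)/(\gamma\varepsilon^2)$ labels to come within $\varepsilon$ of the accuracy–group robustness frontier. We give an algorithm that needs
$$\tilde O\Big(\frac{d_F}{\varepsilon^2}\Big)+O\Big(\frac{d_G}{\gamma\varepsilon^2}\Big).$$
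Thus rarity multiplies only the complexity of the head. The algorithm uses no group annotations and no assumption on the labels, and it accesses the two classes only through separate optimization oracles. One output can serve the whole frontier. The first term is optimal up to logarithms and the second up to a constant. If label noise must be subtracted from each group's risk, a saving of this kind is impossible with one label per input and possible with two.

## 1 Introduction

A group of prevalence $\gamma$ receives a fraction $\gamma$ of a randomly collected training set. Fitting a large model well on that group therefore appears to cost $1/\gamma$ times more labels than fitting it on average. If the group is known, we can oversample it. Often we only know that it belongs to a large class $\mathcal G$ of candidates, such as the sets cut out by a linear head on a fixed embedding (Kearns et al., 2018; Lahoti et al., 2020).

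**Accuracy–Group Robustness Frontier:** Let $R(f)$ be the risk of a model $f$, and let $R(f\mid g)$ be its risk on a group $g$. For a trade-off level $\omega\in[0,1]$, put
$$F_\omega(f)=\omega R(f)+(1-\omega)\max_{g\in\mathcal G}R(f\mid g).\tag{1}$$
Let $F^*_\omega$ be its minimum over random mixtures of models from a class $\mathcal F$. These values describe the frontier.

**Goal:** Liu et al. (2023) seek to improve (1) by changing the data given to a fixed learner. Their Introspective Self-play fits a head to held-out errors and uses the resulting model to guide sampling. Their allocation theorem assumes known groups and a power law for each group's risk, and it does not bound the labels that the sampler uses. We ask: *how many labels does a fixed learning algorithm need to reach the frontier on unannotated groups?* Our fixed algorithm is weighted empirical risk minimization (ERM).

**Challenges with a Fixed Learner:** One can solve (1) with few labels by keeping a weight on every model and every group, following Haghtalab, Jordan and Zhao (2022). That discards the learning algorithm and takes exponential time. Retraining by ERM instead takes about $\varepsilon^{-2}$ rounds, so buying fresh training labels in each round costs $d_F/\varepsilon^4$.

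Labels must therefore be reused, which helps only if the training distributions of different rounds overlap. Zhang et al. (2024) established such an overlap for a list of $k$ groups. Their sample size is linear in $k$, and their overlap bound is polynomial in $\ln k$. Here $k$ can be $e^{d_G}$, so both are too large. The head must also learn from very few held-out labels per round without overfitting them.

**Contributions:**

- **Method.** We introduce *Perturbed Introspection* (Section 2). Its head is regularized by an entropy over inputs and perturbed by random pseudo-labels. Its training distributions overlap by an amount that does not depend on the number of groups (Proposition 3).
- **Theoretical Analysis.** The method attains any point of the frontier with the number of labels stated in the abstract (Theorem 1). A further stage gives one predictor that matches all points at once (Theorem 2).
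- **Optimality.** We prove matching lower bounds, show that adaptivity is necessary, and identify when label noise can be removed from the objective (Theorems 3 and 4).

Appendix A discusses related work and the origin of our tools.

**Notation and Problem Setup.** The unlabelled pool $\mathcal X$ is finite, with a known distribution $P$ of full support. A query at $x$ returns an independent label from an unknown law $P(y\mid x)$. This includes pools whose labels are fixed. The loss $L(f;x,y)$ lies in $[0,1]$, and $\ell_f(x)=\mathbb E[L(f;x,y)\mid x]$. For a randomized predictor we average the loss over its randomness.

Groups are subsets of $\mathcal X$ with $P(g)\ge\gamma$. We assume $\ln|\mathcal F|\le d_F$ and $\ln|\mathcal G|\le d_G$, with $d_F,d_G\ge1$. Corollary 1 treats infinite classes. An *ERM call* minimizes a nonnegatively weighted sum of losses over $\mathcal F$. A *head call* receives a real score for each input and returns a group of largest average score.

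Write $\langle u,v\rangle=\sum_xP(x)u(x)v(x)$, and let $\|\cdot\|$ and $\|\cdot\|_1$ be the norms of $L^2(P)$ and $L^1(P)$. Let $e_x=1_{\{x\}}/P(x)$, so that $\langle q,e_x\rangle=q(x)$. Define
$$p_g=\omega+(1-\omega)\frac{1_g}{P(g)},\qquad \mathcal Q=\operatorname{conv}\{p_g:g\in\mathcal G\},\qquad \kappa=\frac1\gamma .$$
Then $F_\omega(f)=\max_g\langle p_g,\ell_f\rangle$, and every $q\in\mathcal Q$ satisfies
$$0\le q\le\kappa,\qquad\langle1,q\rangle=1,\qquad\|q\|^2\le\kappa.\tag{2}$$

## 2 Method

The method alternates between two steps. The head proposes a density in $\mathcal Q$ on which past models did badly, and ERM fits a model to that density. For an accuracy parameter $\eta\le1/12$, set
$$\Lambda=2\ln(1+\kappa),\quad T=\Big\lceil\frac{\Lambda}{\eta^2}\Big\rceil,\quad b=\Big\lceil\frac{\kappa d_G}{\eta^2T}\Big\rceil,\quad m=bT,\quad n=\frac{3d_F}{\eta^2}.$$
These choices give
$$1\le\Lambda\le\eta^2T\le2\Lambda,\qquad \kappa d_G\le\eta^2m\le5\kappa d_G.\tag{3}$$

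### 2.1 Perturbed Introspection

In round $t=0,\dots,T-1$, a function $L_t(x,y)\in[0,1]$ is chosen using the past. Usually it is the loss of the current model. Let $\ell_t(x)$ be its mean over the label at $x$. We label $b$ fresh inputs drawn from $P$ and record
$$\hat\ell_t=\frac1b\sum_{i=1}^bL_t(x_i,y_i)\,e_{x_i},\qquad Z_t=\eta\sum_{r<t}\hat\ell_r .$$

Let $\xi=\frac{2\eta}{b}\sum_{i=1}^m\sigma_ie_{x'_i}$, with independent inputs $x'_i\sim P$ and uniform signs $\sigma_i$. Drawing $\xi$ costs no labels. The head of round $t$ is
$$q_t=\mathbb E_\xi\,Q(Z_t+\xi),\qquad Q(Z)=\arg\max_{q\in\mathcal Q}\ \langle q,Z\rangle-\langle1+q,\ln(1+q)\rangle.\tag{4}$$
The entropy term lies in $[0,\Lambda]$, however many groups there are. It controls the response of the head to the true losses, while $\xi$ controls its response to sampling noise. We measure movement by
$$H(q,q')=\big\|\sqrt{1+q}-\sqrt{1+q'}\big\|.$$

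**Proposition 1 (Introspection is accurate and stable).** *For any adaptive choice of the functions $L_t$, the following hold.*

*(I) (Regret)*
$$\mathbb E\max_g\sum_t\langle p_g,\ell_t\rangle\le\mathbb E\sum_t\langle q_t,\ell_t\rangle+12\eta T.$$

*(II) (Movement) For $s\le t<T$,*
$$\mathbb E H^2(q_s,q_t)\le\eta\sum_{r=s}^{t-1}\big(\mathbb E\langle q_r-q_s,\ell_r\rangle+5\eta\big).$$

*(III) (Computation) With $O(\kappa^2T^4)$ head calls one can compute $\tilde q_t\in\mathcal Q$ such that $\mathbb E\|\tilde q_t-q_t\|_1\le1/T$.*

The proof is in Appendix B. Part (II) says that, apart from a slow drift, the head moves only when moving exposes a higher loss.

### 2.2 Reusing Labels via Layered Sampling

For each input $x$ and layer $j\ge0$, let the *bucket* $S_{x,j}$ contain $\mathrm{Binomial}(2^jm,P(x))$ independent labels of $x$. The buckets are independent. Define
$$w_j(z)=\min\Big\{1,\frac{(nz-(2^j-1)m)_+}{2^jm}\Big\},\qquad \hat R_q(f)=\frac1n\sum_{x,j}w_j(q(x))\sum_{y\in S_{x,j}}L(f;x,y).$$
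Since $\sum_j2^jm\,w_j(z)=nz$, this is an unbiased estimate of $\langle q,\ell_f\rangle$. We *open* a bucket, and pay for its labels, the first time it receives positive weight.

**Proposition 2 (One sample serves all densities).**

*(I) The deviation $\Delta=\sup_{q\in\mathcal Q,f\in\mathcal F}|\hat R_q(f)-\langle q,\ell_f\rangle|$ satisfies $\mathbb E\Delta\le9\eta$.*

*(II) Suppose that each $\tilde q_t$ depends on the buckets only through those already opened. Then evaluating all the functions $\hat R_{\tilde q_t}$ costs at most $m+2n\,\mathbb E\langle1,\max_t\tilde q_t\rangle$ labels in expectation.*

The proof is in Appendix C.

**Method Summary: Perturbed Introspection.** For $t=0,\dots,T-1$:

1. Compute the head $\tilde q_t$.
2. Open the buckets it requires, and fit $f_t\in\arg\min_{f\in\mathcal F}\hat R_{\tilde q_t}(f)$.
3. Evaluate $L_t=L(f_t;\cdot,\cdot)$ on $b$ fresh examples and form $Z_{t+1}$.

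Return the uniform mixture $\hat f$ of $f_0,\dots,f_{T-1}$.

## 3 Theoretical Analysis: The Label Cost of the Frontier

By Proposition 2, the training cost depends on the area under $\max_tq_t$. An arbitrary sequence in $\mathcal Q$ can make this area $1/\gamma$, which would give the cost of random sampling. The central step is that our sequence has a much smaller area.

**Proposition 3 (The training distributions overlap).** *The heads of Perturbed Introspection satisfy*
$$\mathbb E\big\langle1,\max_tq_t\big\rangle\le\Big(2\sqrt2+\lceil\log_2T\rceil\sqrt{110\Lambda}\Big)^2 .$$

The reason is that most heads are almost as hard to fit as the hardest density in $\mathcal Q$. Every later model has high loss on such a head, so Proposition 1(II) keeps the later heads close to it. Applying this on all time scales bounds the area.

Put
$$N(\varepsilon)=\frac{d_F}{\varepsilon^2}\,\Lambda\ln^2\frac{\Lambda}{\varepsilon}+\frac{d_G}{\gamma\varepsilon^2}.$$

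**Theorem 1 (Reaching the frontier with a fixed learner).** *Let $\omega\in[0,1]$, $0<\varepsilon\le1/2$ and $\eta=\varepsilon/31$. For every label distribution, Perturbed Introspection satisfies*
$$\mathbb EF_\omega(\hat f)\le F^*_\omega+\varepsilon .$$
*It uses $O(N(\varepsilon))$ labels in expectation, $O(\Lambda/\varepsilon^2)$ ERM calls, and $\mathrm{poly}(1/\gamma,1/\varepsilon)$ head calls.*

Both results are proved in Appendix D. When $d_G\le\gamma d_F$, protecting every group costs only logarithmic factors more than ordinary agnostic learning. If the loss is convex in the prediction, the ensemble that averages the predictions of the $f_t$ does at least as well as $\hat f$.

The head can also choose between two models at test time. This makes it unnecessary to pick $\omega$.

**Theorem 2 (One predictor for the whole frontier).** *With the same order of labels and calls as in Theorem 1, one can compute a randomized predictor $\hat f$ with*
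$$\mathbb ER(\hat f)\le F_1^*+\varepsilon\qquad\text{and}\qquad\mathbb E\max_gR(\hat f\mid g)\le F^*_0+\varepsilon .$$
*In particular, $\mathbb EF_\omega(\hat f)\le F^*_\omega+\varepsilon$ for all $\omega$.*

This predictor has both the best accuracy and the best robustness available in $\mathcal F$, up to $\varepsilon$. That is possible because its mixing weights depend on the input.

Theorem 1 also extends to infinite classes, and to the identity $\times$ label groups used by Liu et al. (2023).

**Corollary 1.** *Let the labels be binary.*

*(I) For the zero-one loss, let $d_F$ and $d_G$ be VC dimensions, and let $P$ be any distribution accessed through unlabelled samples. The risk guarantee of Theorem 1 is attainable with $\tilde O((d_F+d_G/\gamma)/\varepsilon^2)$ labels and a pool of polynomial size.*

*(II) Let the maximum in (1) run over the groups $\{x\in g,\ y=z\}$, and suppose that $P(y=z\mid g)\ge c$ for all $g$ and $z$. The risk guarantee of Theorem 1 is attainable with $O(N(c\varepsilon))$ labels.*

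Theorem 2 and Corollary 1 are proved in Appendix E.

## 4 Ablation Analysis

We now show that each part of the bound is needed. The learners in this section have unlimited computation and may return any randomized predictor. A learner is *$\varepsilon$-accurate* on $(P,\mathcal F,\mathcal G)$ if $\mathbb EF_0(\hat f)\le F_0^*+\varepsilon$ for every label distribution. Its *cost* is its largest expected number of queries. In the lower bounds, $\gamma\le1/2$, $\varepsilon\le1/128$ and $d_F,d_G\ge C\ln(1/\gamma)$ for a large absolute constant $C$.

**Impact of the Head, the Model and Adaptivity.**

**Theorem 3.** *For the zero-one loss and each of (I)–(III), there is an instance within the given parameters on which the stated bound holds.*

*(I) Even with $|\mathcal F|=2$, every $\varepsilon$-accurate learner has cost $\Omega(d_G/(\gamma\varepsilon^2))$.*

*(II) Even with $\mathcal G=\{\mathcal X\}$, every $\varepsilon$-accurate learner has cost $\Omega(d_F/\varepsilon^2)$.*

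*(III) Even when $\mathcal G$ is a known partition, every $\varepsilon$-accurate learner that chooses its queries before seeing labels has cost $\Omega(d_F/(\gamma\varepsilon^2))$.*

*Conversely, $O((d_F+d_G/\gamma)/\varepsilon^2)$ labels suffice on every instance if computation is unlimited.*

Part (I) is the new ingredient. Parts (II) and (III) and the converse follow from standard arguments. Together with Theorem 1, and with uniform convergence of conditional risks (Tosh and Hsu, 2022) for the first row, they give the following worst-case costs.

| Sampling | Access to $\mathcal F$ and $\mathcal G$ | Labels |
|---|---|---|
| Fixed allocation | Unlimited | $\Theta\big((d_F+d_G)/(\gamma\varepsilon^2)\big)$ |
| Adaptive | Unlimited | $\Theta\big((d_F+d_G/\gamma)/\varepsilon^2\big)$ |
| Adaptive | Polynomially many ERM and head calls | The same, up to logarithms on the $d_F$ term |

**Impact of Label Noise.** A group can have high risk simply because its labels are noisy. The self-play estimator of Liu et al. (2023) is designed to subtract this noise. For binary labels and squared loss, let $f^*(x)=P(y=1\mid x)$. The corrected objective is
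$$\mathcal E(f)=\max_g\mathbb E\big[(f(x)-f^*(x))^2\mid x\in g\big].$$

**Theorem 4.** *Let $P$ be uniform and let the models take values in $[0,1]$.*

*(I) (One label per input) For every positive integer $M\le e^{d_F/8}$, there are a pool partitioned into $\lfloor1/\gamma\rfloor$ groups of size $M$ and a class with $\ln|\mathcal F|\le d_F$ for which the following holds. If a learner labels each input at most once and has $\mathbb E\,\mathcal E(\hat f)\le\varepsilon$ whenever $f^*\in\mathcal F$, then it makes $\Omega(d_F/(\gamma\varepsilon))$ expected queries for some $f^*\in\mathcal F$.*

*(II) (Two labels per input) On any instance with at least $(d_F+d_G)/(\gamma\varepsilon^2)$ inputs, $O(N(\varepsilon))$ labels, at most two per input, suffice for $\mathbb E\,\mathcal E(\hat f)\le\min_{f\in\mathcal F}\mathcal E(f)+6\varepsilon$.*

The order in (I) is the one that least squares attains on i.i.d. data. With single labels, therefore, no procedure for separating noise from model error improves on random sampling in the worst case. This includes cross-validation. Theorems 3 and 4 are proved in Appendix F.

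## 5 Conclusion

Active learning can bring a fixed ERM learner to the accuracy–group robustness frontier without group annotations. Up to logarithms, the factor $1/\gamma$ is paid only for locating the model's failures. The gain over a fixed allocation is large when those failures are simpler to describe than the model.

**Future Directions.** Our guarantees are in expectation, and the rates are worst-case. Faster oracle-efficient rates at small risk remain to be studied. The number of head calls is a large polynomial that we have not optimized.

**Ethical Statement.** The guarantees cover only groups in $\mathcal G$, and they compare each group with a common worst-group benchmark. They do not certify performance on a population that the head cannot describe.

## A Related Work

**Sampling from listed groups.** Abernethy et al. (2022), Shekhar et al. (2021) and Rittler and Chaudhuri (2023) study adaptive sampling from $k$ known groups. For multi-distribution learning, Awasthi et al. (2023) give an oracle-based bound of $\tilde O(d_F/\varepsilon^4+k/\varepsilon^2)$. Zhang et al. (2024) obtain $\tilde O((d_F+k)/\varepsilon^2)$ with an ERM oracle, and Peng (2024) obtains a nearly optimal rate without oracle efficiency. These three results do not assume a known input distribution.

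Zhang et al. is the closest work. We take from it the reuse of labels in a game between ERM and a no-regret player, and the role of the running maximum of the weights. Our head, estimator and overlap proof are different, and they allow exponentially many groups that are never listed.

**Rich classes of groups.** Tosh and Hsu (2022) use $O((d_F+d_G)/(\gamma\varepsilon^2))$ random labels and enumerate both classes. For general classes, Okoroafor (2026) uses $\tilde O((d_F+d_G)/(\gamma^2\varepsilon^2))$ random labels and an oracle over group–model pairs. Both compete with the best model for each group, which is a stronger benchmark than (1). The gate in Theorem 2 adapts the sleeping-experts idea from this literature.

**Tools.** Perturbation by hallucinated examples appears in Haghtalab, Han, Shetty and Yang (2022), Block et al. (2022) and Deng et al. (2024). The analysis through a smoothed potential follows Abernethy et al. (2014). Proposition 3 uses a randomly shifted version of the classical Rademacher–Menshov chaining. Lemma 2 is a uniform variant of soft covering (Wyner, 1975). Paired labels were used to isolate model error by Johnson et al. (2024). Hanashiro et al. (2026) show a related multiplicative penalty for competing with each group's Bayes error in classification.

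## B Proof of Proposition 1

We use the following consequence of Jensen's inequality. For $\lambda>0$,
$$\ln\mathbb Ee^{\lambda W_g}\le v\ \text{ for all }g\quad\Longrightarrow\quad\mathbb E\max_gW_g\le\frac{d_G+v}{\lambda}.\tag{5}$$
Let $\Phi(Z)$ be the maximum value in (4). Put $\Psi(Z)=\mathbb E_\xi\Phi(Z+\xi)$ and $q(Z)=\mathbb E_\xi Q(Z+\xi)$. Both $\Phi$ and $\Psi$ are convex.

**Effect of the entropy.** Let $\Omega(q)=\langle1+q,\ln(1+q)\rangle\in[0,\Lambda]$. Its Bregman divergence is at least $H^2$, because $a\ln(a/c)-a+c\ge(\sqrt a-\sqrt c)^2$. First-order optimality therefore gives
$$\langle q,Z\rangle-\Omega(q)\le\Phi(Z)-H^2(q,Q(Z))\qquad(q\in\mathcal Q).\tag{6}$$

By Cauchy–Schwarz, $\|q-q'\|_1\le2\sqrt2H(q,q')$ on $\mathcal Q$. Hence $\langle q-q',u\rangle\le\sqrt2H(q,q')$ whenever $0\le u\le1$. Add $\eta\langle q,u\rangle$ to (6), use $\sqrt2\eta H-H^2\le\eta^2/2$, and maximize over $q$. Replacing $Z$ by $Z+\xi$ and averaging gives
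$$\Psi(Z+\eta u)\le\Psi(Z)+\eta\langle q(Z),u\rangle+\eta^2/2.\tag{7}$$
Next apply (6) at $Z'+\xi$ with $q=Q(Z+\xi)$, and average over $\xi$. Since $H^2$ is jointly convex,
$$H^2(q(Z),q(Z'))\le\Psi(Z')-\Psi(Z)-\langle q(Z),Z'-Z\rangle.\tag{8}$$

**Size of the perturbation.** Take $\lambda=\eta/\kappa$. By (2) and the bound $\cosh z\le1+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\lambda\sigma p_g(x)}\le e^{\lambda^2\kappa}$. So (5) and (3) give
$$\mathbb E\max_{q\in\mathcal Q}\langle q,\xi\rangle\le\frac{2\eta}b\Big(\frac{\kappa d_G}\eta+\eta m\Big)\le4\eta^2T.\tag{9}$$

**Effect of sampling noise.** Condition on everything before the batch of round $t$, and fix $Z$. Symmetrization of the convex function $\Psi$ gives
$$\mathbb E\Psi\big(Z+\eta(\hat\ell_t-\ell_t)\big)\le\mathbb E\Psi\Big(Z+\frac{2\eta}b\sum_{i=1}^b\sigma_iL_t(x_i,y_i)e_{x_i}\Big).$$
After averaging over the signs, the right side is convex and even in each coefficient $L_t(x_i,y_i)$. It can only increase when these coefficients are replaced by 1. It then equals $\mathbb E\Phi(Z+\xi^+)$, where $\xi^+$ is defined like $\xi$ but has $m+b$ terms.

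The vector $\xi^+$ is $(m+b)/m=1+1/T$ times the average of its subsums with $m$ terms. Each such subsum has the law of $\xi$. By convexity and (9),
$$\mathbb E\Phi(Z+\xi^+)\le\mathbb E\Phi(Z+\xi+\xi/T)\le\Psi(Z)+4\eta^2 .$$
Taking $Z=Z_t+\eta\ell_t$ and applying (7), we obtain
$$\mathbb E\Psi(Z_{t+1})\le\mathbb E\Psi(Z_t)+\eta\,\mathbb E\langle q_t,\ell_t\rangle+5\eta^2.\tag{10}$$

**Part (I).** By (9), $\Psi(0)\le4\eta^2T$. Since $\xi$ is centred, $\Psi(Z_T)\ge\Phi(Z_T)\ge\max_g\langle p_g,Z_T\rangle-\Lambda$. Summing (10) and using (3),
$$\mathbb E\max_g\sum_t\langle p_g,\hat\ell_t\rangle\le\mathbb E\sum_t\langle q_t,\ell_t\rangle+10\eta T .$$
Each of the $m$ variables $W=p_g(x_i)L_t(x_i,y_i)$ is nonnegative and has conditional second moment at most $\kappa$. Conditionally on the past, it therefore satisfies $\mathbb Ee^{\lambda(\mathbb EW-W)}\le e^{\lambda^2\kappa/2}$. By (5) with $\lambda=\eta/\kappa$,
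$$\mathbb E\max_g\sum_t\langle p_g,\ell_t-\hat\ell_t\rangle\le\frac1b\Big(\frac{\kappa d_G}{\eta}+\frac{\eta m}2\Big)\le2\eta T.\tag{11}$$
Adding the two bounds proves (I).

**Part (II).** Apply (8) to $Z_s$ and $Z_t$, and sum (10) over the rounds $s\le r<t$. For these rounds $\mathbb E\langle q_s,\hat\ell_r\rangle=\mathbb E\langle q_s,\ell_r\rangle$, which gives the claim.

**Part (III).** The objective in (4) is concave with a 1-Lipschitz gradient in $L^2(P)$, and $\mathcal Q$ has squared diameter at most $2\kappa$. For such an objective, $k$ Frank–Wolfe steps have error at most twice the squared diameter divided by $k+2$ (Jaggi, 2013, Theorem 1). Each step is one head call.

By (6), the result is within $\sqrt{32\kappa/k}$ of $Q(Z_t+\xi)$ in $\|\cdot\|_1$. Average the results for $k$ independent draws of $\xi$. By (2), the expected Monte Carlo error is at most $\sqrt{\kappa/k}$. Taking $k=\lceil128\kappa T^2\rceil$ proves (III). ∎

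## C Proof of Proposition 2

**Part (I).** Give bucket $(x,j)$ a total of $2^jm$ slots. Slot $i$ has an input $x_i$, a layer $j_i$, an independent label $y_i$, and an independent indicator $B_i\sim\mathrm{Bernoulli}(P(x_i))$. Only finitely many layers can receive weight. Fix $f$ and a sign, and put
$$X_i(q)=B_i\,w_{j_i}(q(x_i))L(f;x_i,y_i)\in[0,1],\qquad W=\sup_{q\in\mathcal Q}\pm\sum_i\big(X_i(q)-\mathbb EX_i(q)\big).$$

The function $w_j$ is $n/(2^jm)$-Lipschitz. Symmetrization and the Rademacher contraction inequality give
$$\mathbb EW\le2n\,\mathbb E\max_g\sum_i\frac{\sigma_iB_i\,p_g(x_i)}{2^{j_i}m}.$$
Here we used that a linear function on $\mathcal Q$ is maximized at some $p_g$. At $\lambda=\eta m/\kappa$, the logarithmic moment generating function of the inner sum is at most
$$\sum_j\frac{\lambda^2\|p_g\|^2}{2^jm}\le\frac{2\lambda^2\kappa}m.$$
By (5) and (3), $\mathbb EW\le2n(\eta+2\eta)=6\eta n\le n/2$.

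We now use Theorem 1.1 of Klein and Rio (2005). For a countable supremum $W$ of sums of independent centred variables in $[-1,1]$, it states that
$$\Pr(W\ge\mathbb EW+s)\le\exp\Big(-\frac{s^2}{2v+3s}\Big),$$
where $v$ is $2\mathbb EW$ plus the largest variance of a sum. By continuity, our supremum can be taken over a countable set. Each variance is at most $\sum_i\mathbb EX_i(q)\le n$, so $v\le2n$.

A union bound over $f$ and the sign gives, for every $u>0$,
$$\Pr\big(n\Delta>6\eta n+2\sqrt{nu}+3u\big)\le2|\mathcal F|e^{-u}.$$
Thus $n\Delta$ is stochastically dominated by $6\eta n+2\sqrt{nU}+3U$, where $U$ is $\ln(2|\mathcal F|)$ plus a standard exponential variable. Since $\mathbb EU\le3d_F=\eta^2n$, concavity gives $\mathbb E\Delta\le8\eta+3\eta^2\le9\eta$.

**Part (II).** A bucket is not read before it is opened, so the event that it is ever opened is independent of its contents. Bucket $(x,j)$ has expected size $2^jmP(x)$. It is opened exactly when $(2^j-1)m<z$, where $z=n\max_t\tilde q_t(x)$. The sum of $2^jm$ over these layers is at most $m+2z$. Multiply by $P(x)$, sum over $x$, and take expectations. ∎

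## D Proofs of Proposition 3 and Theorem 1

Let $V(q)=\min_{f\in\mathcal F}\langle q,\ell_f\rangle$ and $V^*=\max_{q\in\mathcal Q}V(q)$. Then $V^*\le F_\omega^*$.

The ERM step gives $\langle\tilde q_t,\ell_t\rangle\le V(\tilde q_t)+2\Delta$. Replacing $\tilde q_t$ by $q_t$ changes each side by at most $\frac12\|\tilde q_t-q_t\|_1$. Since $1/T\le\eta$, Propositions 1(III) and 2(I) imply
$$\mathbb E\langle q_t,\ell_t\rangle\le V^*-\delta_t+19\eta,\qquad\text{where }\delta_t=V^*-\mathbb EV(q_t)\ge0.\tag{12}$$
The predictor $\hat f$ is a mixture of models in $\mathcal F$. Proposition 1(I) therefore gives
$$V^*\le\mathbb EF_\omega(\hat f)\le V^*-\frac1T\sum_t\delta_t+31\eta.\tag{13}$$
This proves the risk bound of Theorem 1. It also shows that $\sum_t\delta_t\le31\eta T$.

**Increments.** Every $\ell_r$ is the loss of a model in $\mathcal F$, so $\langle q_s,\ell_r\rangle\ge V(q_s)$. By Proposition 1(II) and (12),
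$$\mathbb EH^2(q_s,q_t)\le(t-s)a_s,\qquad a_s=\eta(\delta_s+24\eta),\qquad\sum_sa_s\le55\eta^2T\le110\Lambda.\tag{14}$$

**Chaining.** Put $\psi_t=\sqrt{1+q_t}$ for $t<T$, and $\psi_t=\psi_{T-1}$ for $t\ge T$. Let $J=\lceil\log_2T\rceil$. Let $U$ be uniform on $\{0,\dots,2^J-1\}$ and independent of the algorithm.

For $t<T$, let $t_j$ be the least integer that is at least $t$ and congruent to $U$ modulo $2^j$. Then $t_0=t$, $t_{j+1}\in\{t_j,t_j+2^j\}$ and $t_J\in\{U,U+2^J\}$. Hence, pointwise on $\mathcal X$,
$$\max_t\psi_t\le\psi_U+\psi_{U+2^J}+\sum_{j<J}D_j,\qquad D_j^2=\sum_{\substack{0\le s<T\\ s\equiv U\ (\mathrm{mod}\ 2^j)}}(\psi_s-\psi_{s+2^j})^2 .$$
Each $s$ enters $D_j^2$ with probability $2^{-j}$. By (14),
$$\mathbb E\|D_j\|^2\le\sum_s2^{-j}\,2^ja_s\le110\Lambda.$$
Every $\psi_t$ has norm $\sqrt2$. Minkowski's inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ now proves Proposition 3.

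**Cost.** We have $\max_t\tilde q_t\le\max_tq_t+\sum_t|\tilde q_t-q_t|$, and the last sum has expected integral at most 1. The held-out batches use $m$ labels. By Propositions 2(II) and 3, the expected total is
$$2m+O(n\Lambda\ln^2T)=O(N(\varepsilon)).$$
There are $T$ ERM calls and $O(\kappa^2T^5)$ head calls. ∎

The risk and label bounds used only (2). They therefore hold for any family of at most $e^{d_G}$ densities bounded by $\kappa$.

## E Proofs of Theorem 2 and Corollary 1

### E.1 Theorem 2

Take $\eta=\varepsilon/62$. Run Theorem 1 with $\omega=1$ and with $\omega=0$. This gives predictors $f^{\rm acc}$ and $f^{\rm rob}$, each with expected excess risk at most $\varepsilon/2$. Condition on them. Put $\Gamma(x,y)=L(f^{\rm acc};x,y)-L(f^{\rm rob};x,y)$, and let $\bar\Gamma(x)$ be its mean over the label.

Run the head afresh with $\omega=0$, together with a scalar $\alpha_t\in[0,1]$ starting at $\alpha_0=0$. In round $t$, use
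$$\pi_t=\frac{\alpha_t}{\alpha_t+(1-\alpha_t)\tilde q_t}\quad(\text{with }0/0=0),\qquad L_t=\frac{1+\pi_t\Gamma}2 .$$
Define $A_t=-\langle1-\pi_t,\bar\Gamma\rangle$ and $B_t=\langle\tilde q_t\pi_t,\bar\Gamma\rangle$. The choice of $\pi_t$ ensures that $\alpha_tA_t+(1-\alpha_t)B_t=0$.

Let $G_t$ be the average of $-(1-\pi_t+\tilde q_t\pi_t)\Gamma$ over the batch of round $t$. Its conditional mean is $A_t-B_t$. By (2) and (3), $\mathbb EG_t^2\le4+4\kappa/b\le8\eta^2T$.

Let $\alpha_{t+1}$ be $\alpha_t+G_t/(2\eta T)$, clipped to $[0,1]$. For any fixed $\alpha\in[0,1]$, telescoping $(\alpha_t-\alpha)^2$ gives
$$\mathbb E\sum_t\big(\alpha A_t+(1-\alpha)B_t\big)=\mathbb E\sum_t(\alpha-\alpha_t)G_t\le\eta T+\frac{\sum_t\mathbb EG_t^2}{4\eta T}\le3\eta T .$$

Let $\hat f$ follow $f^{\rm acc}$ at $x$ with probability $\frac1T\sum_t\pi_t(x)$, and follow $f^{\rm rob}$ otherwise. The case $\alpha=1$ gives $\mathbb ER(\hat f)\le R(f^{\rm acc})+3\eta$. Proposition 1(I) and (III), with the case $\alpha=0$, give
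$$\mathbb E\max_g\big[R(\hat f\mid g)-R(f^{\rm rob}\mid g)\big]\le\frac1T\,\mathbb E\sum_tB_t+25\eta\le28\eta .$$
Both errors are below $\varepsilon/2$, and this stage uses $m$ labels. The last claim follows from $F^*_\omega\ge\omega F_1^*+(1-\omega)F_0^*$. ∎

### E.2 Corollary 1

**Part (I).** Draw a pool of $S$ examples and hide their labels. Consider the events $\{x\in g\}$ and $\{x\in g,\ f(x)\ne y\}$ for $g\in\mathcal G\cup\{\mathcal X\}$ and $f\in\mathcal F$. They form a class of VC dimension $O(d_F+d_G)$. By the VC inequality, a polynomial $S$ makes all their frequencies accurate to $\gamma\varepsilon/4$, except with probability $\varepsilon/S$.

On that event, every group has pool prevalence at least $\gamma/2$, and all conditional risks are accurate to $\varepsilon$. By Sauer's lemma, the two classes restricted to the pool have logarithmic sizes $O(d_F\ln S)$ and $O(d_G\ln S)$. Apply Theorem 1 to the pool with its fixed labels. On the exceptional event, the excess risk is at most 1 and at most $S$ labels are bought. Rescaling $\varepsilon$ completes the proof.

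**Part (II).** Let $r_{g,z}=P(y=z\mid g)$. By Bernstein's inequality, $O(\kappa d_G/(c\varepsilon)^2)$ random labels give estimates $\hat r_{g,z}\in[c,1]$ with $\mathbb E\max|\hat r-r|\le c\varepsilon$. The risk on group $(g,z)$ is $\mathbb E[L\,1\{y=z\}\mid g]/r_{g,z}$. Replacing $r$ by $\hat r$ changes it by at most $\max|\hat r-r|/c$.

Enlarge the pool to $\mathcal X\times\{0,1,*,\perp\}$, with a uniform second coordinate. A query at $(x,z)$ is a query at $x$. The loss there is $L\,1\{y=z\}$ for $z\in\{0,1\}$, it is $L$ for $z=*$, and it is 0 for $z=\perp$. To the group $(g,z)$ assign the measure
$$c\omega\,P\otimes\delta_*+\frac{c(1-\omega)}{\hat r_{g,z}}\,P(\cdot\mid g)\otimes\delta_z,$$
completed to a probability distribution by a multiple of $P\otimes\delta_\perp$.

These $2|\mathcal G|$ distributions have densities at most $4\kappa$. Their largest risk is $c$ times the estimated objective. Apply the last remark of Appendix D at accuracy $c\varepsilon$, and rescale $\varepsilon$. ∎

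## F Proofs of Theorems 3 and 4

### F.1 Three lemmas

In each construction, the labels are binary and governed by unknown signs $s_u$. Each query involves at most one sign. Under independent uniform signs the likelihood factorizes, even for adaptive queries, so the posterior is a product measure. Let $\mu_u$ be the final posterior mean of $s_u$, and let $N_u$ count the queries involving it. We write $|\cdot|$ for the Euclidean norm.

**Lemma 1.** *Suppose that every query involving $s_u$ has $\Pr(y=1\mid s)=p+as_u\in[\frac18,\frac78]$, with $|a|\le4\theta$. Then $\mathbb E\mu_u^2\le150\,\theta^2\,\mathbb EN_u$.*

*Proof.* The posterior mean is a bounded martingale started at 0, and it moves only at these queries. Each move has conditional variance $\mathrm{Cov}(s_u,y)^2/\mathrm{Var}(y)\le16\theta^2\cdot\frac{64}7$. ∎

**Lemma 2.** *There is a constant $C_0$ such that the following holds for $K\ge C_0\ell^3$. With probability at least $3/4$, independent uniform vectors $c^1,\dots,c^K\in\{\pm1\}^\ell$ satisfy*
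$$\frac1K\sum_{a=1}^K\prod_u(1+\nu_uc^a_u)\ge0.99\quad\text{for all }\nu\in[-1,1]^\ell\text{ with }|\nu|^2\le\tfrac12\ln K.\tag{15}$$

*Proof.* The left side is multilinear in $\nu$. It is therefore a convex combination of its values at the corners of the surrounding cell in the grid of mesh $1/\ell$. Those corners have squared norm at most $\frac12\ln K+2$.

At such a corner, the $K$ products are independent and nonnegative, with mean 1 and second moment at most $e^2\sqrt K$. The lower-tail inequality for nonnegative variables bounds the failure probability by $\exp(-10^{-4}\sqrt K/(2e^2))$. A union bound over the $(2\ell+1)^\ell$ grid points completes the proof. ∎

Now let the signs form rows $s_1,\dots,s_k\in\{\pm1\}^\ell$. Draw a uniform row $I$, a random coordinate $U$ and a random sign vector $\zeta$, independently. We compare two laws:

- Under $\mathbb P_0$, all signs are uniform and independent of these variables.
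- Under $\mathbb P_1$, row $s_I$ is replaced by the coordinatewise product $\zeta c^J$, where $J$ is uniform on $[K]$.

The *record* consists of $I$, $U$, $\zeta$, the learner's run including its random choices, and $s_{I,U}$.

**Lemma 3.** *If (15) holds, the total variation distance between the two laws of the record is at most $0.01+\mathbb P_0\big(|\mu_I|^2+1>\frac12\ln K\big)$.*

*Proof.* Under $\mathbb P_0$, the posterior of $s_I$ given the record is a product measure. Its mean $\nu$ is $\mu_I$ with coordinate $U$ replaced by $s_{I,U}$. By Bayes' rule, the likelihood ratio of the record is
$$\frac1K\sum_a\prod_u(1+\nu_u\zeta_uc^a_u).$$
Since $|\nu|^2\le|\mu_I|^2+1$, this is at least $0.99$ outside the stated event. ∎

### F.2 Theorem 3(I)

**Instance.** Let $k=\lfloor1/(2\gamma)\rfloor$, $M=\lfloor d_G\rfloor$, $K=\lceil e^{M/20}\rceil$ and $\theta=4\varepsilon$. Split $\ell=2M$ coordinates into halves $A$ and $B$. Write $[c,s]_A=\frac1M\sum_{u\in A}c_us_u$, and likewise for $B$.

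Choose a list satisfying (15) such that $[c^a,c^{a'}]_A\le1/2$ for all $a\ne a'$. It exists by Lemma 2 and Hoeffding's inequality, since $K^2e^{-M/8}<1/2$ for large $M$.

The pool is $[k]\times(A\cup B)\times\{\pm1\}$, with the uniform distribution. The groups are
$$g_{i,a}=\{(i,u,c^a_u):u\in A\cup B\}.$$
Each has prevalence $1/(2k)\ge\gamma$, and $\ln(kK)\le d_G$. The labels follow
$$\Pr(y=1\mid i,u,\sigma)=\begin{cases}\frac14+4\theta\sigma s_{i,u},&u\in A,\\[2pt] \frac12+\theta\sigma s_{i,u},&u\in B.\end{cases}$$
For $\beta=\pm1$, the model $f_\beta$ predicts 0 on $A$ and $(1+\beta)/2$ on $B$. Its risks are
$$R(f_\beta\mid g_{i,a})=\tfrac38+2\theta[c^a,s_i]_A-\tfrac12\beta\theta[c^a,s_i]_B .$$
Let $U$ be uniform on $B$. Let $\zeta$ equal 1 on $A$ and a single uniform sign $\beta$ on $B$.

**Benchmark.** Under $\mathbb P_1$, the model $f_\beta$ has risk $\frac38+\frac32\theta$ on the planted group $g_{I,J}$. It has at most this risk on every group with $[c^a,s_i]_A\le1/2$. That condition holds for all other groups, except with probability $kKe^{-M/8}\le0.01$. No risk of $f_\beta$ ever exceeds $\frac38+\frac52\theta$. Therefore
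$$\mathbb E_1F_0^*\le\tfrac38+1.51\,\theta .$$

**Learner.** Let $h(x)\in[-1,1]$ be twice the probability that the returned predictor outputs 1 at $x$, minus 1. Put $W=\beta h(I,U,\beta s_{I,U})$, which is a function of the record. Predicting 0 is optimal on $A$, so the planted group gives
$$\mathbb E_1F_0(\hat f)\ge\tfrac38+2\theta-\tfrac12\theta\,\mathbb E_1W .$$

Suppose that the cost is at most $10^{-4}kM/(150\theta^2)$. Under $\mathbb P_0$, the variables $I$, $U$ and $\beta$ are independent of the run. Lemma 1 then gives $\mathbb E_0|\mu_I|^2\le10^{-4}M$.

Write $h(i,u,\sigma)=h'(i,u)+\sigma h''(i,u)$, where $|h''|\le1$. Then $W=\beta h'(I,U)+s_{I,U}h''(I,U)$, and so
$$\mathbb E_0W\le\mathbb E_0|\mu_{I,U}|\le0.01.$$
By Markov's inequality, the distance in Lemma 3 is at most $0.015$ once $M\ge200$. Hence $\mathbb E_1W\le0.04$. The expected excess risk under $\mathbb P_1$ is at least $0.47\,\theta>\varepsilon$, so the learner is not $\varepsilon$-accurate. ∎

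### F.3 The rest of Theorem 3

**Parts (II) and (III).** Take the uniform pool $[k]\times[M]$ with $M=\lfloor d_F\rfloor$ and $k\le1/\gamma$. The groups are the rows. Let $\mathcal F$ consist of the classifiers that vanish outside a single row, so that $\ln|\mathcal F|\le\ln k+M\ln2\le d_F$.

In a uniformly chosen row $I$, let $\Pr(y=1)=\frac12+\theta s_u$, with $\theta=2\varepsilon$ and uniform signs. Elsewhere let $y=0$. Then $F_0^*\le\frac12-\theta$. Let $N'$ count the queries in row $I$. Applying Lemma 1 given $I$, the expected excess risk is at least
$$\theta\Big(1-\frac1M\sum_u\mathbb E|\mu_u|\Big)\ge\theta\Big(1-\sqrt{150\,\theta^2\,\mathbb EN'/M}\Big).$$
So $\varepsilon$-accuracy requires $\mathbb EN'\ge M/(600\theta^2)$. Taking $k=1$ proves (II). If the queries are chosen before any label is seen, row $I$ receives a fraction $1/k$ of them in expectation. Taking $k=\lfloor1/\gamma\rfloor$ proves (III).

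**Converse.** We use the dynamics of Haghtalab, Jordan and Zhao (2022). Exponential weights on $K$ actions, with step $\lambda$ and payoffs $r_t$ satisfying $|\lambda r_t|\le1$, has regret at most $\ln K/\lambda$ plus $\lambda$ times the sum of the weighted means of $r_t^2$.

Run one copy on $\mathcal F$ and one on $\mathcal G$ for $T'=\lceil(d_F+\kappa d_G)/\varepsilon^2\rceil$ rounds.

- The first copy has step $\varepsilon$. It sees the losses on one example drawn from the current mixture of the $p_g$.
- The second has step $\varepsilon/\kappa$. On one example drawn from $P$, group $g$ gains $p_g(x)$ times the loss of the current mixture of models.

Both payoffs are conditionally unbiased. By (2), the expected regrets sum to at most $(d_F+\kappa d_G)/\varepsilon+2\varepsilon T'\le3\varepsilon T'$. Passing to true risks inside the maximum over $g$ costs $2\varepsilon T'$, as in (11). The average of the model mixtures thus has expected excess risk at most $5\varepsilon$, using $2T'$ labels. ∎

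### F.4 Theorem 4

**Part (I).** Let $k=\lfloor1/\gamma\rfloor$, $\ell=M$, $K=\lceil e^{d_F/2}\rceil$ and $\theta=\sqrt{2\varepsilon}\le1/8$. Since $K\ge C_0M^3$, there is a list satisfying (15). The pool is $[k]\times[M]$, and the groups are its rows. The class contains the constant $1/2$ and each function equal to $\frac12+\theta c^a$ on one row and to $\frac12$ elsewhere. Then $\ln|\mathcal F|\le\ln(1+kK)\le d_F$.

Let $\Pr(y=1\mid i,u)=\frac12+\theta s_{i,u}$, let $U$ be uniform on $[M]$, and let $\zeta=1$. Under $\mathbb P_0$, an input labelled once yields an independent fair bit. The run therefore has the same law as under $f^*\equiv1/2$. Likewise, the run under $\mathbb P_1$ has the same law as under the member of $\mathcal F$ indexed by $(I,J)$.

Under $\mathbb P_0$, a queried sign has posterior mean $\pm2\theta$, and the others have mean 0. Suppose that the expected number of queries under $f^*\equiv1/2$ is at most a sufficiently small constant times $kd_F/\theta^2$. Then Markov's inequality bounds the distance in Lemma 3 by $0.015$.

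By Jensen's inequality, we may replace a randomized predictor by its mean. Let $h$ be $(\hat f-\frac12)/\theta$ clipped to $[-1,1]$, and put $W=(h(I,U)-s_{I,U})^2\in[0,4]$. Under $\mathbb P_0$, every posterior variance is at least $1-4\theta^2$, so $\mathbb E_0W\ge15/16$. Thus $\mathbb E_1W\ge15/16-0.06>1/2$. The expected error on row $I$ is at least $\theta^2\mathbb E_1W>\varepsilon$, a contradiction.

**Part (II).** Give each input a fixed pair of independent labels $(y,y')$, and use the loss
$$L(f;x,y,y')=\tfrac12\big(1+(f(x)-y)(f(x)-y')\big)\in[0,1].$$
Its mean over the pair is $\frac12\big(1+(f(x)-f^*(x))^2\big)$.

Each group contains at least $(d_F+d_G)/\varepsilon^2$ inputs. By Hoeffding's maximal inequality, the largest deviation of a group average of $L$ from its mean, over all $f$ and $g$, has expectation at most $\varepsilon$.

Condition on the pairs and apply Theorem 1 with $\omega=0$. A repeated query reuses the same pair. The expected excess in the worst-group mean of $L$ is at most $3\varepsilon$, so the expected excess in $\mathcal E$ is at most $6\varepsilon$. ∎
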